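# Short proofs and a correction of optimality conditions for reverse quasiconvex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the main theorem of Sisarat and Wangkeeree on reverse quasiconvex programs with continuous data, an essentially quasiconvex objective and an essential reverse constraint. We prove its necessary part at full strength by one chain of set inclusions. Its sufficient part is false as stated, even for convex quadratics in one variable. Under the original hypotheses, which require the zero set of the constraint function to have empty interior, we give a short proof that a strict version of the condition is necessary and sufficient. We also determine exactly which feasible points satisfy the original condition, and we recover the authors' Greenberg–Pierskalla criterion in full.

*2010 Mathematics Subject Classification.* 90C26, 26B25.

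*Key words and phrases.* Quasiconvex function, reverse quasiconvex constraint, global optimality condition.

## 1. Introduction

A reverse quasiconvex program minimizes a quasiconvex function $f$ over the points of a closed convex set $C\subseteq\mathbb R^n$ at which a second quasiconvex function $g$ is nonnegative. The feasible set may be disconnected, so tests for global optimality are of particular interest.

For convex data, Tuy [11] related optimality to the inclusion of one convex set in another, under a stability (or regularity) assumption. Tseveendorj [10] gave conditions in terms of subdifferentials. For $C=\mathbb R^n$, Hiriart-Urruty gave an $\epsilon$-subdifferential characterization, which is restated and extended in [2]. Zhang [13] analyzed the dependence of Tuy's test on regularity and gave a test for canonical DC programs that does not need it. For quasiconvex data, Suzuki [8] obtained necessary conditions.

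Sisarat and Wangkeeree [6] consider the condition

$$
g(\bar x)=0,\qquad \partial^v_\epsilon g(\bar x)\subseteq N_\epsilon\big(\operatorname{lev}_\le(f,f(\bar x))\cap C,\ \bar x\big)\quad\forall\epsilon\ge0, \tag{1.1}
$$

in the notation of Section 2. They assume that $f$ and $g$ are continuous, that $f$ is essentially quasiconvex, and that the reverse constraint is essential (Assumption (A) below). For a feasible point $\bar x$, their main result [6, Theorem 3.2] makes two assertions.

1. If $\bar x$ is a minimizer, then the inclusion in (1.1) holds with any zero of $g$ in $\operatorname{lev}_\le(f,f(\bar x))\cap C$ as base point.
2. If the zero set of $g$ has empty interior, then (1.1) implies that $\bar x$ is a minimizer.

**The second assertion is false (Example 3.1), so the theorem cannot be proved as stated.** Under the same standing assumptions we prove the following instead.

- The first assertion holds in full. The second holds, with no additional hypothesis, once (1.1) is replaced by a strict version that is also necessary (Theorem 3.1).
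- A feasible point $\bar x$ satisfies (1.1) exactly when $f(\bar x)\le\inf\{f(x):x\in C,\ g(x)>0\}$ (Theorem 3.2). Consequently the second assertion is true as written for regular problems and for $C=\mathbb R^n$ (Corollary 3.1).
- The other principal result of that paper, [6, Theorem 3.3], holds in full (Theorem 3.3).

Like Tuy, we compare sets before passing to normal vectors. The simplification comes from using the *strict* level sets, whose inclusion is just the definition of optimality. Necessity then follows by taking closures, without the intermediate value construction and the argument by contradiction in [6]. Sufficiency takes one supporting hyperplane and no limiting argument. Strict linear inequalities are a familiar tool for set containment; see Suzuki [7].

Section 2 fixes notation and proves the two facts about level sets that we use. Section 3 contains the optimality conditions and the counterexample.

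## 2. Preliminaries

For $h:\mathbb R^n\to\mathbb R$, $\gamma\in\mathbb R$ and a relation $*$ on $\mathbb R$, write $\operatorname{lev}_*(h,\gamma):=\{x:h(x)*\gamma\}$. We call $h$ *quasiconvex* when all the sets $\operatorname{lev}_\le(h,\gamma)$ are convex; the sets $\operatorname{lev}_<(h,\gamma)$ are then convex too. We call it *essentially quasiconvex* when, in addition, its local minimizers on $\mathbb R^n$ are global.

For $E\subseteq\mathbb R^n$, $z\in\mathbb R^n$ and $\epsilon\ge0$, put

$$
\begin{aligned}
N_\epsilon(E,z)&:=\{u:\langle u,x-z\rangle\le\epsilon\ \ \forall x\in E\},\\
N^<_\epsilon(E,z)&:=\{u:\langle u,x-z\rangle<\epsilon\ \ \forall x\in E\},\\
\partial^v_\epsilon h(z)&:=N_\epsilon(\operatorname{lev}_\le(h,h(z)),z).
\end{aligned}
$$

The subscript is omitted when $\epsilon=0$. The Greenberg–Pierskalla subdifferential [3] is $\partial^*h(z):=N^<(\operatorname{lev}_<(h,h(z)),z)$.

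From convex analysis we quote only two textbook facts about a nonempty closed convex set $D\subseteq\mathbb R^n$ (see, e.g., [5]). The second is used only in Theorem 3.2.

- *Supporting hyperplane.* If $x\notin\operatorname{int}D$, there is $u\ne0$ with $\langle u,y-x\rangle\le0$ for all $y\in D$.
- *Projection.* Every $x$ has a nearest point $p\in D$, and $\langle x-p,y-p\rangle\le0$ for all $y\in D$.

The next two lemmas are known in substance; compare [1, Theorem 3.37] and [9, Theorem 11]. We prove them directly.

**Lemma 2.1.** *Let $f$ be continuous and essentially quasiconvex, and let $C$ be a convex set containing a point $a$ with $f(a)<\gamma$. Then*

$$C\cap\operatorname{lev}_\le(f,\gamma)\subseteq\operatorname{cl}\big(C\cap\operatorname{lev}_<(f,\gamma)\big).$$

*Proof.* The set $L:=\operatorname{lev}_<(f,\gamma)$ is open and convex. Let $b\in C$ with $f(b)\le\gamma$. Then $b\in\operatorname{cl}L$, because if $f(b)=\gamma$, then $b$ is not a global minimizer of $f$ and hence not a local one. Given $t\in\,]0,1[$, choose $b'\in L$ so close to $b$ that $a':=a+\frac{t}{1-t}(b-b')\in L$. Then $(1-t)a+tb=(1-t)a'+tb'\in C\cap L$. Let $t\to1$. $\square$

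**Lemma 2.2.** *Let $g$ be continuous and quasiconvex with $\operatorname{int}\operatorname{lev}_=(g,0)=\emptyset$. Then $\operatorname{int}\operatorname{lev}_\le(g,0)\subseteq\operatorname{lev}_<(g,0)$.*

*Proof.* Let $g\le0$ on an open ball $B$ centered at $x$. By hypothesis, the open set $V:=B\cap\operatorname{lev}_<(g,0)$ is dense in $B$. It therefore meets its reflection $2x-V$, a nonempty open subset of $B$. So $x$ is the midpoint of two points of $V$, and quasiconvexity gives $g(x)<0$. $\square$

## 3. Main results

We study the problem

$$
\min\{f(x):x\in C,\ g(x)\ge0\}. \tag{P}
$$

The *standing assumptions* are those of [6, Theorem 3.2]. The set $C\subseteq\mathbb R^n$ is closed and convex. The functions $f,g:\mathbb R^n\to\mathbb R$ are continuous, $f$ is essentially quasiconvex and $g$ is quasiconvex. The feasible set $A:=\{x\in C:g(x)\ge0\}$ is nonempty, $f$ attains its minimum on $A$, and

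**(A)** some $x_0\in C$ satisfies $g(x_0)<0$ and $f(x_0)<\inf_A f$.

For $\bar x\in A$, write

$$
\begin{aligned}
S&:=C\cap\operatorname{lev}_<(f,f(\bar x)), &\qquad U&:=\operatorname{lev}_<(g,0),\\
K&:=C\cap\operatorname{lev}_\le(f,f(\bar x)), & D&:=\operatorname{lev}_\le(g,0).
\end{aligned}
$$

Here $U$ is open, $D$ is closed and convex, and $\partial^v_\epsilon g(z)=N_\epsilon(D,z)$ whenever $g(z)=0$. Assumption (A) gives $x_0\in S$. By the definition of a minimizer,

$$
\bar x\text{ is a minimizer of (P)}\iff S\subseteq U. \tag{3.1}
$$

**Theorem 3.1.** *Let the standing assumptions hold and let $\bar x\in A$.*

(i) *If $\bar x$ is a minimizer of (P), then $g(\bar x)=0$, and for every $z$ with $g(z)=0$ and every $\epsilon\ge0$,*

$$\partial^v_\epsilon g(z)\subseteq N_\epsilon(K,z), \tag{3.2}$$

$$\partial^v_\epsilon g(z)\setminus\{0\}\subseteq N^<_\epsilon(S,z). \tag{3.3}$$

(ii) *If $\operatorname{int}\operatorname{lev}_=(g,0)=\emptyset$ and*

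$$
g(\bar x)=0,\qquad \partial^v_\epsilon g(\bar x)\setminus\{0\}\subseteq N^<_\epsilon(S,\bar x)\quad\forall\epsilon\ge0, \tag{3.4}
$$

*then $\bar x$ is a minimizer of (P).*

*Proof.* (i) By Lemma 2.1 and (3.1),

$$K\subseteq\operatorname{cl}S\subseteq\operatorname{cl}U\subseteq D.$$

Hence $g(\bar x)=0$ and $N_\epsilon(D,z)\subseteq N_\epsilon(K,z)$, which is (3.2).

For (3.3), let $0\ne u\in N_\epsilon(D,z)$ and $x\in S$. Since $x$ lies in the open set $U$, we have $x+tu\in D$ for some $t>0$. Thus $\langle u,x-z\rangle\le\epsilon-t\|u\|^2<\epsilon$.

(ii) Suppose that $x\in S\setminus\operatorname{int}D$. Take $u\ne0$ with $\langle u,y-x\rangle\le0$ for all $y\in D$, and put $\epsilon:=\langle u,x-\bar x\rangle$. Then $\epsilon\ge0$ because $\bar x\in D$, and $u\in N_\epsilon(D,\bar x)$. Now (3.4) gives $\langle u,x-\bar x\rangle<\epsilon$, a contradiction. Therefore $S\subseteq\operatorname{int}D$. Lemma 2.2 gives $S\subseteq U$, and (3.1) applies. $\square$

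Inclusion (3.2) contains all of [6, Theorem 3.2(i)]. The next example shows that (3.4) cannot be replaced by (1.1) in part (ii).

**Example 3.1.** Let $n=1$ and

$$C=[-1,3],\qquad f(x)=x^2,\qquad g(x)=(x+1)(x-2).$$

Both functions are convex. The feasible set is $A=\{-1\}\cup[2,3]$, and the unique minimizer is $-1$, with value $1$. Assumption (A) holds with $x_0=0$, and $\operatorname{lev}_=(g,0)=\{-1,2\}$ has empty interior.

Take $\bar x=2$. Then $g(\bar x)=0$ and $K=[-1,2]=D$, so the inclusion in (1.1) is an equality for every $\epsilon\ge0$. Every hypothesis of [6, Theorem 3.2(ii)] is satisfied, yet $f(\bar x)=4>1$.

Condition (3.4) correctly rejects this point. Indeed, $u=-1$ belongs to $\partial^v_3g(2)$, while $x=-1\in S$ gives $\langle u,x-\bar x\rangle=3$.

**Remark 3.1.** The faulty step in [6] is its display (3.7). For a point $x\notin U$, it asserts that there are $u$ and $\alpha$ with $\langle u,x\rangle>\alpha>\langle u,y\rangle$ for all $y\in U$. This is impossible when $x$ is a boundary point of $U$, as $x=-1$ is above. Since $K=D$ in Example 3.1, and the convex $\epsilon$-subdifferential is contained in $\partial^v_\epsilon g$, the example also refutes the sufficiency assertions of [6, Corollaries 3.1, 3.2, 3.4 and 3.5].

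We next determine what the original condition certifies. Put

$$\beta:=\inf\{f(x):x\in C,\ g(x)>0\},\qquad\inf\emptyset:=+\infty.$$

The equivalence of (a) and (b) below is an instance of Zălinescu's result [12, Proposition 1], which extends work of Hiriart-Urruty [4]. We include its proof.

**Theorem 3.2.** *Let the standing assumptions hold and let $\bar x\in A$. The following are equivalent:*

(a) *condition (1.1) holds;*

(b) *$K\subseteq D$;*

(c) *$f(\bar x)\le\beta$.*

*Proof.* Statement (c) says that $S\subseteq D$. This is equivalent to (b), because $S\subseteq K\subseteq\operatorname{cl}S$ and $D$ is closed. Also, (b) gives $g(\bar x)=0$ and $N_\epsilon(D,\bar x)\subseteq N_\epsilon(K,\bar x)$, which is (a).

Assume (a), and let $x\in K$ have projection $p$ onto $D$. Put $u:=x-p$ and $\epsilon:=\langle u,p-\bar x\rangle$. The projection inequality gives $\epsilon\ge0$ and $u\in N_\epsilon(D,\bar x)$. Hence $u\in N_\epsilon(K,\bar x)$, so $\|u\|^2=\langle u,x-\bar x\rangle-\epsilon\le0$. Thus $x=p\in D$. $\square$

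This leads to a regularity assumption of the kind used by Tuy [11]:

**(R)** $\min_A f=\beta$.

For its Greenberg–Pierskalla criterion, [6] imposes the following assumption:

**(B)** $\partial^vg(x)\not\subseteq N(C,x)$ whenever $x\in C$ and $g(x)=0$.

**Corollary 3.1.** *Let the standing assumptions hold.*

(i) *Under (R), a feasible point is a minimizer of (P) if and only if it satisfies (1.1).*

(ii) *Assumption (B) implies (R). Moreover, (R) holds if $\operatorname{int}\operatorname{lev}_=(g,0)=\emptyset$ and some minimizer of (P) lies in $\operatorname{int}C$. The last requirement is automatic when $C=\mathbb R^n$.*

(iii) *If $C$ is compact, $g$ is positive somewhere on $C$, and (R) fails, then some feasible point satisfies (1.1) without being a minimizer.*

*Proof.* (i) This is the equivalence of (a) and (c) in Theorem 3.2.

(ii) Clearly $\min_Af\le\beta$. By continuity of $f$, it suffices to find a minimizer in $\operatorname{cl}(C\setminus D)$. Every minimizer $x^*$ has $g(x^*)=0$, by Theorem 3.1(i).

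Under (B), there are $u\in N(D,x^*)$ and $y\in C$ with $\langle u,y-x^*\rangle>0$. Then $]x^*,y]\subseteq C\setminus D$, as required.

In the second case, take a minimizer $x^*\in\operatorname{int}C$. By Lemma 2.2, $x^*\notin\operatorname{int}D$. So $x^*$ is a limit of points outside $D$, and these eventually lie in $C$.

(iii) The function $f$ attains the value $\beta$ on the nonempty compact set $\operatorname{cl}(C\setminus D)\subseteq A$. A point where it does so satisfies (1.1) by Theorem 3.2, while $\beta>\min_Af$. $\square$

In particular, [6, Corollary 3.3], which treats $C=\mathbb R^n$, is correct.

Finally, we recover [6, Theorem 3.3], with (B) weakened to (R). The segment argument is the one used in [6], where it is motivated by [10, 12].

**Theorem 3.3.** *Let the standing assumptions hold, let $\bar x\in A$, and put $Z:=K\cap\operatorname{lev}_=(g,0)$.*

(i) *If $\bar x$ is a minimizer of (P), then $\partial^vg(z)\subseteq N(K,z)$ for all $z\in Z$.*

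(ii) *Suppose that (R) holds, as it does under (B). If $\partial^*g(z)\cap N(K,z)\ne\emptyset$ for all $z\in Z$, then $\bar x$ is a minimizer of (P).*

*Proof.* Part (i) is (3.2) with $\epsilon=0$.

For (ii), suppose that $f(\bar x)>\min_Af=\beta$. Then some $x\in K$ has $g(x)>0$. As $K$ is convex and contains $x_0$, continuity of $g$ gives a point $z\in Z$ in $]x_0,x[$. Any $u\in\partial^*g(z)\cap N(K,z)$ satisfies

$$\langle u,x_0-z\rangle<0\quad\text{and}\quad\langle u,x-z\rangle\le0.$$

This is impossible, since $x-z$ is a negative multiple of $x_0-z$. $\square$

## 4. Conclusions

Under the standing assumptions, the necessary part of [6, Theorem 3.2] reduces to the chain $K\subseteq\operatorname{cl}S\subseteq\operatorname{cl}U\subseteq D$. The sufficient part fails because (1.1) compares $\bar x$ only with feasible points at which $g>0$. It can be repaired by keeping (1.1) and assuming (R). It can also be repaired by keeping the original hypotheses, including $\operatorname{int}\operatorname{lev}_=(g,0)=\emptyset$, and using the strict condition (3.4). In both cases the resulting condition is necessary and sufficient.
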